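# On the size of the set where the logarithm is paid in estimation at a point under multi-index constraint

Claude

*Autonomous unpublished manuscript*

**Résumé.** Lorsque les vecteurs d'indice d'une fonction « multi-index » sont inconnus, le risque minimax en un point contient un facteur logarithmique. Nous cherchons en combien de points une même fonction peut imposer ce facteur. Dans le modèle de bruit blanc gaussien, pour un lien de régularité höldérienne connue, nous déterminons à constantes près le risque ponctuel minimax hors d'un ensemble de mesure $\delta\le1/4$, qui peut dépendre de la fonction. La réponse distingue les liens isotropes des liens anisotropes.

**Mots-clés.** Modèle multi-index, Anisotropie, Ensemble exceptionnel, Vitesse minimax.

**Abstract.** When the index vectors of a multi-index function are unknown, the minimax risk at a point contains a logarithmic factor. We ask at how many points one and the same function can force this factor. In the Gaussian white noise model, for a link of known Hölder smoothness, we find up to constants the minimax pointwise risk outside a set of measure $\delta$ that may depend on the function. One estimator is optimal for all $\delta\in[0,1/4]$. Let $M$ be the number of resolution cells and $\delta=M^{-\alpha}$. For an anisotropic link, the place of $\ln n$ in the rate is taken by $\ln\ln n$, $\sqrt{\ln n}$ or $\ln n$, according as $0<\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. For an isotropic link with fewer indices than variables, it is taken by $1$, $\ln\ln n$ or $\ln n$.

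**Keywords.** Multi-index model, Anisotropy, Exceptional set, Moment matching, Minimax rate.

## 1 Introduction

This note studies how the pointwise risk is distributed over the domain when the function to be estimated has an unknown orientation.

We first recall the setting. A function $F:\mathbb R^d\to\mathbb R$ is observed in white noise of level $n^{-1/2}$, and an estimator is judged at the point $t$ by
$$\mathcal R^{(n)}_{r,t}(\widehat F,F)=\big(\mathbb E_F|\widehat F(t)-F(t)|^r\big)^{1/r},\qquad r\ge1 .$$
Suppose that $F(x)=f(\theta_1^\top x,\dots,\theta_m^\top x)$, where the link $f$ has Hölder smoothness $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ and radius $L$. Put $\gamma^{-1}=\sum_k\beta_k^{-1}$ and
$$\psi_n(\lambda)=L^{1/(2\gamma+1)}(\lambda/n)^{\gamma/(2\gamma+1)} .$$
With known index vectors the minimax rate is $\psi_n(1)$. With unknown ones, Serdyukova (n.d.) states the lower bound $\psi_n(\ln n)$ in two situations: $m<d$, and $m=d$ with an anisotropic link. Proofs are given in Serdyukova (2018, 2026). For single-index functions this rate is attained [Goldenshluger and Lepski (2008), Lepski and Serdyukova (2014)]. Lepski and Rebelles (2020) find a similar loss in a density model.

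**The question.** The bound $\psi_n(\ln n)$ holds at every $t$, but the functions that prove it are bumps placed at $t$. The orientation, on the other hand, is common to all points, and every further bump helps to reveal it. At how many points can a single function force the logarithm? What must be paid at the other points?

Integrated losses do not settle this. There is no logarithm in the $L_2$ risk of the single-index model [Gaïffas and Lecué (2007); for $L_p$, see the discussion in Goldenshluger and Lepski (2009)]. But an $L_p$ bound of order $\psi_n(1)$ only gives $\delta^{-1/p}\psi_n(1)$ outside a set of measure $\delta$. This is worse than $\psi_n(\ln n)$ when $\delta$ is a negative power of $n$.

We determine the rate for every $\delta\le1/4$; to our knowledge it was not known even for $m=1$. Isotropic and anisotropic links, which have the same rate at a fixed point, turn out to behave differently. A function with an anisotropic link can carry weak oscillations in many wrong orientations. These can imitate the first moments of the strong oscillations that it carries in the right one.

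Several tools come from earlier work. Moment matching and Hermite statistics are used as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The testing problem behind the lower bound combines sparse detection [Ingster (1997)] with a tolerant null hypothesis [see Kania et al. (2025)]. The comparison of commuting kernels is due to Goldenshluger and Lepski (2008), and the last step of our estimator is a variant of the method of Lepskiĭ (1990). Small exceptional sets appear in the theory of confidence bands in Cai, Low and Ma (2014).

## 2 Main results

Let $\lfloor\beta\rfloor$ be the largest integer strictly less than $\beta$. We order the exponents so that $0<\beta_1\le\dots\le\beta_m$.

**Definition 1.** *A function $f:\mathbb R^m\to\mathbb R$ belongs to $\mathbb H_m(\boldsymbol\beta,L)$ if, for every $k$, the derivatives $\partial_k^lf$, $0\le l\le\lfloor\beta_k\rfloor$, are continuous and bounded by $L$, and*
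$$|\partial_k^{\lfloor\beta_k\rfloor}f(z+se_k)-\partial_k^{\lfloor\beta_k\rfloor}f(z)|\le L|s|^{\beta_k-\lfloor\beta_k\rfloor},\qquad z\in\mathbb R^m,\ s\in\mathbb R .$$

**Definition 2.** *The class $\mathbb F=\mathbb F_{m,d}(\boldsymbol\beta,L)$ consists of the functions $F(x)=f(\theta_1^\top x,\dots,\theta_m^\top x)$ with $f\in\mathbb H_m(\boldsymbol\beta,L)$ and linearly independent unit vectors $\theta_k\in\mathbb R^d$.*

We consider two cases:

- **(I)** $\beta_1=\beta_m$ and $m<d$ (isotropic link);
- **(A)** $\beta_1<\beta_m$ and $m\le d$ (anisotropic link).

**GWN model:** We observe $Y(\mathrm dx)=F(x)\,\mathrm dx+n^{-1/2}W(\mathrm dx)$ on $[-1,1]^d$, where $W$ is a Brownian sheet. We estimate $F$ on $\mathcal D=[-1/2,1/2]^d$. Estimators are jointly measurable in $t$ and $Y$, and $|A|$ denotes the Lebesgue measure of a set $A$.

**Definition 3.** *The pointwise risk outside a set of measure $\delta$ is*
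$$\mathcal R^{(n)}_r(\widehat F,F;\delta)=\inf\Big\{u\ge0:\ \big|\{t\in\mathcal D:\mathcal R^{(n)}_{r,t}(\widehat F,F)>u\}\big|\le\delta\Big\}.$$

The discarded set may thus depend on $F$. Let $M=(nL^2)^{1/(2\gamma+1)}$. This is the order of the number of kernel windows that cover $\mathcal D$ when the indices are known. For $1/M\le\delta\le1/4$ put
$$D=\ln(1/\delta),\qquad G=\ln(M\delta^2),\qquad \omega(x)=\begin{cases}x^{-1}\ln(1+x),&x>0,\\ 1-x,&x\le0,\end{cases}$$
and
$$\Lambda(\delta)=\begin{cases}\ln\big(e+e^{-G}\ln M\big)&\text{in case (I)},\\[2pt] \max\big\{1,\ \sqrt D\,\omega(G/\sqrt D)\big\}&\text{in case (A)}.\end{cases}$$
For $0\le\delta<1/M$ put $\Lambda(\delta)=\Lambda(1/M)$.

**Theorem 1.** *Let $d\ge2$ and $r\ge1$, and assume (I) or (A). There are positive constants $\varkappa,C,M_0$, depending only on $d,\boldsymbol\beta,r$, such that the following holds in the GWN model whenever $M\ge M_0$.*

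*(i) For every $\delta\in[0,1/4]$,*
$$\inf_{\widetilde F}\sup_{F\in\mathbb F}\mathcal R^{(n)}_r(\widetilde F,F;\delta)\ge\varkappa\,\psi_n(\Lambda(\delta)).$$

*(ii) There is an estimator $\widehat F$, depending on $\boldsymbol\beta,L,r$ but not on $\delta$, such that for every $\delta\in[0,1/4]$,*
$$\sup_{F\in\mathbb F}\mathcal R^{(n)}_r(\widehat F,F;\delta)\le C\,\psi_n(\Lambda(\delta)).$$

Substitution in the formula for $\Lambda$ gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, fix $L$ and $\alpha>0$, and let $\delta=M^{-\alpha}$. As $n\to\infty$, the minimax risk outside a set of measure $\delta$ is of order $\psi_n(\lambda)$, with $\lambda$ as in the table.*

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| (I) | $1$ | $\ln\ln n$ | $\ln n$ |
| (A) | $\ln\ln n$ | $\sqrt{\ln n}$ | $\ln n$ |

**Remark 1.** The known-index rate $\psi_n(1)$ is attainable outside a set of measure $\delta$ if and only if $\delta\gtrsim\sqrt{\ln M/M}$ in case (I), and if and only if $\ln(1/\delta)\lesssim\ln M/\ln\ln M$ in case (A). In the remaining case, $m=d$ with an isotropic link, Lemma 3 shows that an ordinary kernel estimator attains $\psi_n(1)$ everywhere.

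**Remark 2.** The lower bound uses only orthonormal index vectors. The upper bound allows them to be arbitrarily close to linearly dependent. For $\delta=0$ our bound $C\psi_n(\ln M)$ holds at every $t\in\mathcal D$; this endpoint needs only Lemma 3 and the rule of Goldenshluger and Lepski (2008). We do not treat the regression model or unknown smoothness.

## 3 Proofs

### 3.1 Notation

Dividing $Y$ by $L$, we may take $L=1$, so that $n=M^{2\gamma+1}$. Constants depend only on $d,\boldsymbol\beta,r$, and $M$ is large. Let $\ell=\sum_k\lfloor\beta_k\rfloor$. For $a\in[0,1]$ put $h_k(a)=a^{1/\beta_k}$ if $k\le m$, and $h_k(a)=1$ if $m<k\le d$. For $1\le\lambda\le4\ln M$ put
$$a_\lambda=\psi_n(\lambda),\qquad V_\lambda=\prod_kh_k(a_\lambda)=a_\lambda^{1/\gamma},\qquad\sigma_\lambda=(nV_\lambda)^{-1/2}.$$
Then
$$a_\lambda=\sigma_\lambda\sqrt\lambda,\qquad 1/M\le V_\lambda\le\lambda/M,\qquad\sigma_\lambda=a_1\lambda^{-1/(4\gamma+2)} .$$
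We have $1\le\Lambda(\delta)\le2\ln M$ and $\Lambda(1/M)\ge\ln M$. Since $1/\omega(x)$ is the logarithmic mean of $1$ and $1+x$ for $x>0$,
$$\sqrt{1+x}\le1/\omega(x)\le1+x,\qquad x>0. \tag{1}$$

### 3.2 Proof of the lower bound

By monotonicity it suffices to consider $r=1$ and $\delta\ge1/M$.

**Bumps in many orientations.** Fix $\lambda\in[1,2\ln M]$ and write $a=a_\lambda$, $h_k=h_k(a)$, $V=V_\lambda$. Put $q=d$ in case (I) and $q=m$ in case (A). Then $\vartheta:=h_1/h_q\le M^{-2c_0}$ for some $c_0>0$.

Let $1\le N\le M^{c_0}$. For $\nu=1,\dots,N$, let $\theta_{\nu,1},\dots,\theta_{\nu,d}$ be the canonical basis rotated by the angle $\nu N\vartheta\le1$ in the plane of the coordinates $1$ and $q$.

Take a smooth $\varphi$ with compact support in $(0,1)$, such that $|\varphi|\le1$, $\int\varphi=0$, and $|\varphi|=1$ on two intervals of total length $(3/4)^{1/m}$. Define
$$\phi_{\nu,i}(x)=\prod_{k=1}^m\varphi\big(\theta_{\nu,k}^\top x/h_k-i_k\big),\qquad F_\xi=c_1a\sum_{\nu,i}\xi_{\nu,i}\phi_{\nu,i}.$$
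Here $c_1$ is a small constant, and $i\in\mathbb Z^m$ runs over the at most $CM$ indices for which the support meets $\mathcal D$. We call $(\xi_{\nu,i})_i$ the $\nu$th row of $\xi$. Within a row the supports are disjoint.

Let $A_\nu$ be the set of $t\in\mathcal D$ with $|\phi_{\nu,i}(t)|=1$ for some $i$. Since $h_1,\dots,h_m\to0$, we have $|A_\nu|\ge2/3$. Put $\tau=0$ in case (I) and $\tau=N^{-2\ell-3}$ in case (A).

**Lemma 1.** *(a) For every $\xi$, $\ n\|F_\xi\|^2_{L_2([-1,1]^d)}\le Cc_1^2\lambda|\xi|_2^2$.*

*(b) Suppose that the entries of one row are bounded by $1$, and all other entries by $\tau$. If $c_1$ is small enough, then $F_\xi\in\mathbb F$.*

*Proof.* (a) Let $F_\nu=\sum_i\xi_{\nu,i}\phi_{\nu,i}$ and $b_\nu=(V\sum_i\xi_{\nu,i}^2)^{1/2}$. Replacing the first factor $\varphi$ by $h_1$ times its compactly supported primitive gives a function $\Psi_\nu$ with $F_\nu=\partial_{\theta_{\nu,1}}\Psi_\nu$. In $L_2([-2,2]^d)$,
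$$\|F_\nu\|\le Cb_\nu,\quad\|\partial_{\theta_{\nu,q}}F_\nu\|\le Cb_\nu/h_q,\quad\|\Psi_\nu\|\le Ch_1b_\nu,\quad\|\partial_{\theta_{\nu,q}}\Psi_\nu\|\le C\vartheta b_\nu .$$
For $\nu\ne\nu'$ write $\theta_{\nu,1}=\alpha\theta_{\nu,q}+\alpha'\theta_{\nu',q}$, where $|\alpha|,|\alpha'|\le2/(N\vartheta)$. Let $w\ge0$ be smooth, supported in $(-2,2)^d$ and equal to $1$ on $[-1,1]^d$. Integration by parts gives
$$\Big|\int wF_\nu F_{\nu'}\Big|=\Big|\alpha\int wF_{\nu'}\,\partial_{\theta_{\nu,q}}\Psi_\nu-\alpha'\int\Psi_\nu\,\partial_{\theta_{\nu',q}}(wF_{\nu'})\Big|\le\frac{Cb_\nu b_{\nu'}}N .$$
Hence $\int w(\sum_\nu F_\nu)^2\le C\sum_\nu b_\nu^2$. It remains to use $na^2V=\lambda$.

(b) Let $\nu^*$ be the distinguished row and $z_k=\theta_{\nu^*,k}^\top x$, $k\le m$. In case (I) the other rows vanish. In case (A), the variables $(\theta_{\nu,k}^\top x/h_k)_{k\le m}$ are obtained from $(z_k/h_k)_{k\le m}$ by a matrix with entries bounded by $N^2$. So in both cases $F_\xi(x)=f(z)$, and for $l\le\lfloor\beta_k\rfloor+1$,
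$$\|\partial_k^lf\|_\infty\le Cc_1ah_k^{-l}\big(1+N\tau N^{2(\ell+1)}\big)\le2Cc_1h_k^{\beta_k-l}.$$
This bounds the derivatives in Definition 1. For the Hölder condition, use $l=\lfloor\beta_k\rfloor$ if $|s|\ge h_k$, and $l=\lfloor\beta_k\rfloor+1$ otherwise. ∎

**Bounded $\Lambda$.** Take $\lambda=N=1$ and $\xi$ with entries in $\{0,1\}$. For $t\in A_1$, pair each $\xi$ with the vector obtained by switching the entry whose bump covers $t$. The two values at $t$ differ by $c_1a_1$. For small $c_1$, the two laws are within $1/2$ in total variation, by Lemma 1(a). So one of the two risks at $t$ is at least $c_1a_1/4$.

Averaging over $\xi$, some $F_\xi$ has this risk on a set of measure at least $1/3$. This proves (i) when $\Lambda(\delta)\le\lambda_0$, for any fixed $\lambda_0>2$.

From now on $\lambda=\Lambda(\delta)>\lambda_0$. Put $\eta=1/100$ and $\epsilon=\delta/\eta$. For large $M$, the inequality $\Lambda(\delta)>2$ forces $\delta\le\eta^2/4$.

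**Lemma 2.** *Let $j=1$, or let $j\ge2$, $\tau>0$ and*
$$\epsilon(2e/\tau)^{j-1}\le1/2. \tag{2}$$
*There are probability laws $\pi_0$ on $[0,\tau]$ and $\pi_1$ on $[0,1]$, with $\pi_0\{0\}\ge1/2$ and $\pi_1\{1\}=\epsilon$, having the following property. If $p_0,p_1$ are the densities of $sX+\mathcal N(0,1)$ for $X\sim\pi_0,\pi_1$, then*
$$\chi^2:=\int\frac{(p_1-p_0)^2}{p_0}\le2\epsilon^2\sum_{k\ge j}\frac{(4s^2)^k}{k!}.$$

*Proof.* Let $x_l=l\tau/j$ for $0\le l<j$, and let $w_l$ be the values at $1$ of the Lagrange basis polynomials for these nodes. For $j=1$ we have $w_0=1$. For $j\ge2$,
$$\sum_l|w_l|\le\sum_l\frac{(j/\tau)^{j-1}}{l!\,(j-1-l)!}\le(2e/\tau)^{j-1}.$$
Let $\pi_0$ put mass $\epsilon\max(w_l,0)$ at each $x_l$, and the remaining mass at $0$. Obtain $\pi_1$ from $\pi_0$ by adding mass $\epsilon$ at $1$ and subtracting $\epsilon w_l$ at each $x_l$.

The difference of the $k$th moments is $d_k=\epsilon(1-\sum_lw_lx_l^k)$. By the interpolation error formula, $d_k=0$ for $k<j$, and $|d_k|\le\epsilon\binom kj\le\epsilon2^k$ for $k\ge j$. Since $p_0$ is at least half the standard normal density, the Hermite expansion gives $\chi^2\le2\sum_ks^{2k}d_k^2/k!$. ∎

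**Reduction to a sequence model.** Let $s^2=\kappa\lambda$, where $\kappa$ is a small constant chosen below. Choose $c_1$ so small that $\mathsf T:\xi\mapsto\sqrt nF_\xi/s$ is a contraction, which Lemma 1(a) allows. Suppose that we observe independent variables $z_{\nu,i}\sim\mathcal N(s\xi_{\nu,i},1)$. Adding to $\mathsf Tz$ an independent Gaussian process with covariance $I-\mathsf T\mathsf T^*$ reproduces $\sqrt nY$. Every estimator is therefore a randomized function of $z$.

Let $N\ge2$. Under the prior $\Pi_0$, all entries of $\xi$ are independent with law $\pi_0$. Under $\Pi_\nu$, the entries of row $\nu$ have law $\pi_1$ instead. By Lemma 1(b), all these priors give functions in $\mathbb F$.

Assume, for a contradiction, that for some estimator all the sets
$$\mathcal E_\xi=\{t\in\mathcal D:\ \mathbb E_{F_\xi}|\widetilde F(t)-F_\xi(t)|>\eta c_1a/4\},\qquad F_\xi\in\mathbb F,$$
have measure at most $\delta$. Let $B_t=\{|\widetilde F(t)|>c_1a/2\}$, and let $\mathbb P_0$ be the law of $z$ under $\Pi_0$. Under $\Pi_0$ we have $|F_\xi|\le c_1aN\tau\le c_1a/4$. Markov's inequality gives
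$$\int_{\mathcal D}\mathbb P_0(B_t)\,\mathrm dt\le\eta+\delta\le2\eta. \tag{3}$$

For $t\in A_\nu$, condition $\Pi_\nu$ on the event that the bump of row $\nu$ covering $t$ has coefficient $1$. Call the resulting law of the data $\mathbb Q_{\nu,t}$. This event has probability $\epsilon$, and on it $|F_\xi(t)|\ge3c_1a/4$. Hence
$$\mathbb Q_{\nu,t}(B_t^c)\le\eta+\Pi_\nu(t\in\mathcal E_\xi)/\epsilon .$$
The integral of the right side over $A_\nu$ is at most $\eta+\delta/\epsilon=2\eta$. So the measure $\mathbb Q_t=N^{-1}\sum_{\nu:\,t\in A_\nu}\mathbb Q_{\nu,t}$ satisfies
$$\int_{\mathcal D}\mathbb Q_t(B_t)\,\mathrm dt\ge2/3-2\eta. \tag{4}$$

The ratios $\mathrm d\mathbb Q_{\nu,t}/\mathrm d\mathbb P_0$ depend on different rows, so they are independent under $\mathbb P_0$. They have mean $1$ and second moment at most $2e^{s^2}(1+\chi^2)^{CM}$. Consequently $\mathbb E_0(\mathrm d\mathbb Q_t/\mathrm d\mathbb P_0)^2\le2$, provided that
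$$\ln(N/2)\ge\kappa\lambda+C_0e^G\sum_{k\ge j}\frac{(4\kappa\lambda)^k}{k!}, \tag{5}$$
where $C_0$ does not depend on $\kappa$. The Cauchy–Schwarz inequality and (3) then bound the left side of (4) by $\sqrt{4\eta}=1/5$, a contradiction.

It remains to choose $j$ and $N$ satisfying (2) and (5). We take first $\kappa\le\min(1/16,c_0/8)$ small, and then $\lambda_0\ge1/\kappa$ large.

*Case (I), or case (A) with $G<-\sqrt D$.* The definition of $\Lambda$ gives $e^G\le2e^{-\lambda/2}\ln M$. Take $j=1$ and $N=\lfloor M^{c_0}\rfloor$. The right side of (5) is at most $(2\kappa+2C_0e^{-\lambda_0/4})\ln M\le(c_0/2)\ln M$, as required.

*Case (A) with $G\ge-\sqrt D$.* Put $x=G/\sqrt D$ and $y=\sqrt D/\lambda=1/\omega(x)\ge1/2$. Take $N=\lceil2e^{\kappa\lambda+1}\rceil$, which is at most $M^{c_0}$ because $\lambda\le2\sqrt{\ln M}$. Then $\ln(2e/\tau)\le C'\kappa\lambda$, with $C'$ depending only on $\ell$. Set
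$$B=1/(2C'\kappa),\qquad j=\lceil BD/\lambda\rceil .$$
The left side of (2) is at most $\epsilon\delta^{-1/2}\le1/2$.

Moreover, $j\ge By\sqrt D$ and $j/(4e\kappa\lambda)\ge By^2$. We may assume $B\ge4e$. Using $\sum_{k\ge j}u^k/k!\le(eu/j)^j$ for $u\le j$, we bound the sum in (5) by
$$\exp\{-\sqrt D\,By\ln(By^2)\}.$$
We claim that $By\ln(By^2)\ge x+B/2$. For $x\le0$ this follows from $y\ge1/2$. For $x>0$, (1) gives $y\ge1$ and $y\ln y^2\ge y\ln(1+x)=x$, which proves the claim.

The last term of (5) is therefore at most $C_0e^{-B/2}$, which is at most $1$ for small $\kappa$. So (5) holds, and (i) is proved. ∎

### 3.3 Proof of the upper bound

We first choose an orientation that is approximately correct at most points. We then correct it locally at each level $\lambda$, and finally combine the levels.

Let $\mathcal K$ be a smooth even kernel, supported in $|v|\le1/(10\sqrt d)$, with integral $1$ and vanishing moments of orders $1,\dots,\ell$. For an orthogonal matrix $U=(u_1,\dots,u_d)$ and $a\in[0,1]$, put
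$$K_{U,a}F(x)=\int F\Big(x+\sum_kh_k(a)v_ku_k\Big)\prod_k\mathcal K(v_k)\,\mathrm dv .$$
These convolution operators commute and are uniformly bounded on $L_2$ and $L_\infty$. A product of at most three of them, evaluated on $\mathcal D$, uses only the cube $[-1,1]^d$. Let $\mathcal U$ be an $n^{-1/\min(\beta_1,1)}$-net of the orthogonal group, of cardinality at most $n^C$.

**Lemma 3.** *For every $F\in\mathbb F$ there is $U^*\in\mathcal U$ such that*
$$\|F-K_{U^*,a}F\|_\infty\le C(a+1/n),\qquad a\in[0,1].$$
*If $\beta_1=\beta_m$, then also $\|K_{U,a}F-K_{U,0}F\|_\infty\le Ca$ for every orthogonal $U$.*

*Proof.* Consider a box in $\mathbb R^m$ with half-sides $h_k(a)$, $a>0$. Let $I_k$ be interpolation in the $k$th variable at $\lfloor\beta_k\rfloor+1$ equidistant nodes. In the supremum norm on the box, $\|I_k\|\le C$, and Taylor's formula gives $\|f-I_kf\|\le Ca$. By telescoping, $f$ is within $Ca$ of the polynomial $I_1\cdots I_mf$, whose total degree is at most $\ell$.

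Apply the Gram–Schmidt procedure to $\theta_1,\dots,\theta_m$ and complete the result to an orthogonal $U$. Then $\theta_k\in\operatorname{span}(u_1,\dots,u_k)$. Since $h_1\le\dots\le h_m$, we have $|\theta_k^\top\sum_ih_iv_iu_i|\le h_k$ on the support of the kernel. The kernel reproduces polynomials of degree $\ell$, so $\|F-K_{U,a}F\|_\infty\le Ca$. For $a=0$ the difference vanishes.

The function $F$ is uniformly Hölder of order $\min(\beta_1,1)$. Replacing $U$ by its nearest point in $\mathcal U$ therefore costs at most $C/n$.

If $\beta_1=\beta_m$, write $K_{U,a}=K_{U,0}K'$, where $K'$ smooths along $u_1,\dots,u_m$ only. Its displacements have length at most $h_1(a)$, so the same polynomial approximation gives $\|F-K'F\|_\infty\le Ca$. ∎

Let $\mathcal L$ be the set of powers of $2$ in $[1,4\ln M]$. Put $\varrho_\lambda=0$ in case (I) and $\varrho_\lambda=e^{-8\lambda}$ in case (A). Define
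$$P_{U,\lambda}=K_{U,a_\lambda},\qquad Q_{U,\lambda}=K_{U,a_\lambda\varrho_\lambda},\qquad\Delta_{j,\lambda}=\varrho_\lambda^j+(j/\lambda)^{j/2}\sqrt{\lambda\ln M/M}.$$

Adding and subtracting an independent white noise gives two independent observations $Y_1,Y_2$ of noise level $\sqrt{2/n}$. This randomization can be removed at the end by taking the conditional expectation given $Y$, which increases no pointwise risk.

We use Dudley's entropy bound and Gaussian concentration [see Boucheron, Lugosi and Massart (2013)]. We also use Rosenthal's inequality in the form of Pinelis (1994). Writing $\|\cdot\|_{[p]}$ for the norm of $L_p(\mathbb P)$, it states that for independent centered $X_i$ and $p\ge2$,
$$\Big\|\sum X_i\Big\|_{[p]}\le C\Big\{\Big(p\sum\mathbb EX_i^2\Big)^{1/2}+p\Big(\sum\mathbb E|X_i|^p\Big)^{1/p}\Big\}, \tag{6}$$
with an absolute constant $C$.

**Step 1: global choice of an orientation.** For $U,U'\in\mathcal U$ and $\lambda\in\mathcal L$, write
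$$\sigma_\lambda^{-1}P_{U,\lambda}(I-Q_{U',\lambda})Y_1(x)=\mu(x)+Z(x),\qquad x\in\mathcal D .$$
Here $\mu$ is the mean, and $Z$ is a stationary centered Gaussian field of known variance $v\le C$. The $L_2(\mathbb P)$ increments of $Z$ are at most $n^C|x-x'|$. So there is $C_1$ such that, with probability at least $1-n^{-r}/2$,
$$\sup_{\mathcal D}|Z|\le(C_1-1)\sqrt{\ln M}\quad\text{for all }U,U',\lambda. \tag{7}$$

Let $\mathrm{He}_j(y;v)=\mathbb E(y+\mathrm i\sqrt v\,\mathcal N(0,1))^j$ be the Hermite polynomial, and put
$$S_j=\int_{\mathcal D}\mathrm{He}_j(\mu+Z;v),\qquad\bar S_j=\mathbb ES_j=\int_{\mathcal D}\mu^j .$$

**Lemma 4.** *Fix $A>0$. Let $j$ be even, $2\le j\le\frac12\ln M$, and suppose that $\sup_{\mathcal D}|\mu|\le2C_1\sqrt{\ln M}$. With probability at least $1-M^{-A}$,*
$$|S_j-\bar S_j|\le\bar S_j/2+(C\sqrt\lambda)^j\Delta_{j,\lambda}, \tag{8}$$
*where $C$ may depend on $A$.*

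*Proof.* Write $V=V_\lambda$. The Fourier multiplier of $I-Q_{U',\lambda}$ is bounded. Hence we can add to $Z$ an independent stationary Gaussian field $Z'$ so that $Z+Z'$ has the law of $C\sqrt VP_{U,\lambda}W$. Its variance $v'$ is bounded.

Let $S'=\int_{\mathcal D}\mathrm{He}_j(\mu+Z+Z';v')$. Then $\mathbb E[S'\mid Z]=S_j$, so $\|S_j-\bar S_j\|_{[p]}\le\|S'-\bar S_j\|_{[p]}$.

Tile the space by boxes parallel to $U$ with sides $h_k(a_\lambda)$. They have volume $V$, and at most $CM$ of them meet $\mathcal D$. Let $X_B$ be the contribution of the box $B$ to $S'-\bar S_j$. By the support of $\mathcal K$, these variables split into $2^d$ families, each consisting of independent variables.

Jensen's inequality gives $\|\mathrm{He}_j(\mu+Z+Z';v')\|_{[p]}\le(|\mu|+C\sqrt{jp})^j$ for $p\ge1$. Apply this with exponent $2$ and with $p=(\ln M)/j\ge2$:
$$\sum_B\mathbb EX_B^2\le C^jV\big\{(\ln M)^{j/2}\bar S_j+j^j\big\},\qquad\|X_B\|_{[p]}\le C^jV(\ln M)^{j/2}.$$
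Since $(CM)^{1/p}\le Ce^j$, inequality (6) yields
$$\|S_j-\bar S_j\|_{[p]}\le C^j\Big\{\sqrt{pV(\ln M)^{j/2}\bar S_j}+\sqrt{pVj^j}+pV(\ln M)^{j/2}\Big\}.$$
By Markov's inequality, $e^{Aj}$ times this bound is exceeded with probability at most $e^{-Ajp}=M^{-A}$. Outside this event, the arithmetic–geometric mean inequality gives
$$|S_j-\bar S_j|\le\bar S_j/2+C^j\big\{\sqrt{pVj^j}+pV(\ln M)^{j/2}\big\}.$$
Finally, $(\ln M/j)^{j/2}\le M^{1/4}$ and $pV\le4(\ln M)^2/M$. So the second term in braces is smaller than the first, and the first is at most $\lambda^{j/2}\Delta_{j,\lambda}$. ∎

Let $\Omega$ be the event on which (7) holds and (8) holds for all $(U,U',\lambda,j)$ satisfying the conditions of Lemma 4. For large $A$, $\mathbb P(\Omega^c)\le n^{-r}$.

Call $U'$ *admissible* if, for all $U\in\mathcal U$, all $\lambda\in\mathcal L$ and all even $j\in[2,\frac12\ln M]$,
$$\sup_{\mathcal D}|\mu+Z|\le C_1\sqrt{\ln M},\qquad S_j\le(C_2\sqrt\lambda)^j\Delta_{j,\lambda}.$$
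Let $\widehat U$ be the first admissible element of $\mathcal U$, or a fixed element if there is none.

For $U'=U^*$, Lemma 3 gives $|\mu|\le C(\sqrt\lambda\varrho_\lambda+n^{-1/2})$. Thus $\mu$ is bounded and $\bar S_j\le(C\sqrt\lambda)^j\Delta_{j,\lambda}$. For large $C_2$, it follows that $U^*$ is admissible on $\Omega$, and hence so is $\widehat U$.

Put $b_\lambda=P_{U^*,\lambda}(I-Q_{\widehat U,\lambda})F$. On $\Omega$, the first admissibility condition and (7) show that (8) applies to the pair $(U^*,\widehat U)$. Therefore, on $\Omega$,
$$\sup_{\mathcal D}|b_\lambda|\le2C_1\sigma_\lambda\sqrt{\ln M},\qquad\int_{\mathcal D}b_\lambda^j\le(Ca_\lambda)^j\Delta_{j,\lambda}. \tag{9}$$
On the whole probability space, $|b_\lambda|\le C$, and Lemma 3 gives
$$|F-Q_{\widehat U,\lambda}F|\le|b_\lambda|+Ca_\lambda. \tag{10}$$

**Step 2: local correction.** After smoothing by $Q_{U',\lambda}$, a search over all orientations costs $\lambda$ in place of $\ln n$.

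**Lemma 5.** *For fixed $U'$, $\lambda$ and $t\in\mathcal D$, there is an estimator $T$ based on $Y_2$ such that, for all $F\in\mathbb F$,*
$$|T-Q_{U',\lambda}F(t)|\le Ca_\lambda+\zeta,\qquad\zeta\ge0,\quad\|\zeta\|_{[r]}\le C\sigma_\lambda .$$

*Proof.* In case (I), take $T=P_{U',\lambda}Y_2(t)$ and use the second part of Lemma 3.

In case (A), write $Q=Q_{U',\lambda}$ and $P_U=P_{U,\lambda}$. Put $T_U=P_UQY_2(t)$ and $T_{U,\bar U}=P_UP_{\bar U}QY_2(t)$. Let $\widetilde U$ minimize
$$\mathsf B(U)=\max_{\bar U\in\mathcal U}|T_{U,\bar U}-T_{\bar U}|$$
over $\mathcal U$, and set $T=T_{\widetilde U}$. Let $\zeta_0$ be the largest absolute value of the noise terms of all these statistics.

By commutativity, $|T-T_{U^*}|\le\mathsf B(U^*)+\mathsf B(\widetilde U)\le2\mathsf B(U^*)$. By Lemma 3, $\mathsf B(U^*)\le Ca_\lambda+2\zeta_0$ and $|T_{U^*}-QF(t)|\le Ca_\lambda+\zeta_0$. Hence
$$|T-QF(t)|\le Ca_\lambda+5\zeta_0 .$$
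Each noise term has standard deviation at most $C\sigma_\lambda$. By Gaussian concentration, it suffices to prove $\mathbb E\zeta_0\le C\sigma_\lambda\sqrt\lambda$.

Let $\mathsf k(z)=\prod_i\widehat{\mathcal K}(z_i)$, a Schwartz function, and let $J=e^{8\lambda/\gamma}$. Change the frequency variable linearly so that the multiplier of $Q$ becomes $\mathsf k(z)$. The multiplier of $P_U$ becomes $\mathsf k(\mathsf Az)$ for a matrix $\mathsf A$ with $|\det\mathsf A|=J$. By Plancherel's theorem, the noise terms are a constant times $\sigma_\lambda\sqrt J$ times an isonormal process indexed by
$$g_{\mathsf A,\mathsf A'}(z)=\mathsf k(\mathsf Az)\,\mathsf k(\mathsf A'z)\,\mathsf k(z),$$
with $\mathsf A'=0$ for the statistics $T_U$.

The map $(\mathsf A,\mathsf A')\mapsto g_{\mathsf A,\mathsf A'}\in L_2$ is Lipschitz with a fixed constant. With $R=\max(\|\mathsf A\|,\|\mathsf A'\|)$, we have
$$\|g_{\mathsf A,\mathsf A'}\|_2^2\le C\min(1/J,1/R).$$
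The first bound follows by integrating $\mathsf k(\mathsf Az)^2$. For the second, let $u$ be a leading right singular vector of the matrix of norm $R$. Its factor is at most $C(1+R|u^\top z|)^{-1}$, and we integrate the square of this bound against $\mathsf k(z)^2$.

Divide the index set into the parts $R\le J$ (for $i=0$) and $2^{i-1}J<R\le2^iJ$ (for $i\ge1$). The $i$th part has $L_2$ radius at most $C(2^iJ)^{-1/2}$, and its $\varepsilon$-covering number is at most $(C2^iJ/\varepsilon)^{2d^2}$. Dudley's bound gives
$$\mathbb E\zeta_0\le C\sigma_\lambda\sqrt J\sum_{i\ge0}(2^iJ)^{-1/2}\sqrt{1+i+\ln J}\le C\sigma_\lambda\sqrt\lambda .\qquad∎$$

Apply Lemma 5 conditionally on $Y_1$, with $U'=\widehat U$. Together with (10), it gives estimators $T_\lambda(t)$ such that
$$|T_\lambda(t)-F(t)|\le C_3a_\lambda+|b_\lambda(t)|+\zeta_\lambda(t),\qquad\sum_{\lambda\in\mathcal L}\|\zeta_\lambda(t)\|_{[r]}\le Ca_1. \tag{11}$$

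**Step 3: combination of the levels.** Let $C_*=C_3+C_4$, with $C_4\ge2C_1$ chosen below. Define $(\widehat F(t),\hat\lambda)$ as a measurable minimizer, over $\mathbb R\times\mathcal L$, of
$$\Gamma(y,\lambda)=a_\lambda+\max_{\lambda'\in\mathcal L,\ \lambda'\ge\lambda}\big(|y-T_{\lambda'}(t)|-C_*a_{\lambda'}\big)_+ .$$
Fix $\lambda\in\mathcal L$, and put $u=\Gamma(F(t),\lambda)$ and $\lambda'=\max(\lambda,\hat\lambda)$. Since $\Gamma(\widehat F(t),\hat\lambda)\le u$, we have $a_{\lambda'}\le u$. Both $\widehat F(t)$ and $F(t)$ lie within $C_*a_{\lambda'}+u$ of $T_{\lambda'}(t)$. So $|\widehat F(t)-F(t)|\le(2C_*+2)u$.

Now use (11). The contribution of the $b_{\lambda'}$ on $\Omega^c$ is at most $C|\mathcal L|/n\le a_1$. We obtain, for every $\lambda\in\mathcal L$,
$$\mathcal R^{(n)}_{r,t}(\widehat F,F)\le Ca_\lambda+C\|X_\lambda(t)\|_{[r]},\qquad X_\lambda=\mathbf 1_\Omega\sum_{\lambda'\ge\lambda}\big(|b_{\lambda'}|-C_4a_{\lambda'}\big)_+. \tag{12}$$

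If $\lambda$ is the largest element of $\mathcal L$, then $X_\lambda=0$ by the first bound in (9). This proves (ii) for $\delta<1/M$. For the other values of $\delta$ we need a suitable moment order.

**Lemma 6.** *Let $1/M\le\delta\le1/4$ and $\Lambda(\delta)\le\lambda\le4\ln M$. There is an even $j$ with $\max(r,\lambda/16)\le j\le\frac12\ln M$ and $\Delta_{j,\lambda}\le C^j\delta$.*

*Proof.* We need $\varrho_\lambda^j\le\delta$ and
$$j\ln(j/\lambda)+\ln\lambda+\ln\ln M\le G+Cj. \tag{13}$$
The term $\ln\lambda$ is at most $16j$ whenever $j\ge\lambda/16$.

In case (I), take the smallest even $j\ge\max(r,\lambda/16)$. Then $j/\lambda\le C$ and $\ln\ln M-G\le\Lambda(\delta)\le16j$, which gives (13).

In case (A), take the smallest even $j\ge j_0:=\max\{r+1,\lambda/16,D/(8\lambda)\}$. Then $\varrho_\lambda^j\le\delta$, $j\le2j_0$ and $j\le\frac12\ln M$. Write $G_+=\max(G,0)$. We first show that
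$$j\ln(j/\lambda)\le G_+/2+Cj .$$
If $j_0\ne D/(8\lambda)$, then $j/\lambda\le C$. Otherwise put $x=G/\sqrt D$ and $y=1/\omega(x)\ge\sqrt D/\lambda$, so that $j\le y\sqrt D/4$ and $j/\lambda\le y^2$. If $x\le0$, then $y\le1$ and $j\ln(j/\lambda)\le0$. If $x>0$, then (1) gives $j\ln(j/\lambda)\le\frac12y\sqrt D\ln(1+x)=G/2$.

Next, $G+2D=\ln M$. So either $G\ge\frac13\ln M$, or $D\ge\frac13\ln M$ and $j\ge\sqrt{D/128}$. In both cases $\ln\ln M\le G_+/2+Cj$.

Finally, $G_+\le G+\Lambda(\delta)\le G+16j$. Adding these bounds gives (13). ∎

Take $\lambda\in\mathcal L$ with $\Lambda(\delta)\le\lambda<2\Lambda(\delta)$. For each $\lambda'\ge\lambda$ in $\mathcal L$, let $j$ be given by Lemma 6. By (9), on $\Omega$,
$$\int_{\mathcal D}b_{\lambda'}^j\le(C_5a_{\lambda'})^j\delta,$$
where $C_5$ does not depend on $C_4$. Choose $C_4\ge4C_5$. Since $j\ge r$, on $\Omega$ we have
$$\int_{\mathcal D}\big(|b_{\lambda'}|-C_4a_{\lambda'}\big)_+^r\le(C_4a_{\lambda'})^{r-j}\int_{\mathcal D}b_{\lambda'}^j\le(C_4a_{\lambda'})^r\,4^{-\lambda'/16}\,\delta .$$
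Because $\sum_{\lambda'\in\mathcal L}1/(2\lambda')\le1$, Jensen's inequality gives $(\sum x_{\lambda'})^r\le\sum(2\lambda')^rx_{\lambda'}^r$ for nonnegative $x_{\lambda'}$. Together with $a_{\lambda'}\le a_1\sqrt{\lambda'}$, this yields
$$\int_{\mathcal D}\mathbb EX_\lambda(t)^r\,\mathrm dt\le Ca_1^r\delta .$$
By Markov's inequality, $\|X_\lambda(t)\|_{[r]}\le Ca_1$ outside a set of measure at most $\delta$. Outside this set, (12) gives $\mathcal R^{(n)}_{r,t}(\widehat F,F)\le Ca_\lambda\le C\psi_n(\Lambda(\delta))$. This proves (ii). ∎

## Références

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109**, 1054–1070.

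Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Stat.* **1**, 538–573.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $\mathbb L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143**, 41–71.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepskiĭ, O. V. (1990). A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

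Lepski, O. and Rebelles, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42**, 1–28.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Serdyukova, N. (n.d.). On the lower bounds for the rates of convergence in estimation at a point under multi-index constraint. Conference communication.

Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* **138**, 183–189.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
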